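# Local Asymptotic Normality for Nonlinear Mixed Fractional Diffusions with $H>3/4$ under High-Frequency Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the LAN property, jointly in the Hurst index $H\in(3/4,1)$, the scale $\sigma$ and the drift parameter $\vartheta$, for the $d$-dimensional equation $dX=b(X,\vartheta)dt+dW+\sigma c(X)dB^H$ with independent noises. The coefficients are smooth with bounded derivatives, $c$ is known, bounded and uniformly elliptic, and the equation is dissipative or periodic. We observe $n$ points with step $\Delta_n\le n^{-\alpha}$, where $\alpha>0$ is arbitrary and $n\Delta_n\to\infty$. In general this sample is neither Gaussian nor Markov. The rate is $\sqrt{n\Delta_n}$, the information matrix equals that of the continuous record, and we determine its null space. The main tool is an operator/Frobenius norm criterion for quadratic forms under small non-Gaussian perturbations, applied to the conditional law of the noise given the sample.

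## 1. Introduction

Our object is the mixed fractional equation in $\mathbb R^d$

$$dX_t=b(X_t,\vartheta)\,dt+dW_t+\sigma c(X_t)\,dB^H_t,\qquad X_0=x_0.\tag{1}$$

Here $W$ is a Brownian motion, $B^H$ is an independent fractional Brownian motion (fBm) with $d$ independent coordinates, and the last integral is a Young integral. The unknown parameter is $\theta=(\sigma,H,\vartheta)$, with $\sigma>0$, $H\in(3/4,1)$ and $\vartheta$ in an open subset of $\mathbb R^k$, $k\ge0$. The data are $\mathbf X_n=(X_{t_1},\dots,X_{t_n})$, where

$$t_i=i\Delta_n,\qquad T_n:=n\Delta_n\to\infty,\qquad \Delta_n\le n^{-\alpha}\ \text{ for some }\alpha>0.\tag{2}$$

**Definition 1 (LAN).** A family $(\mathbb P^n_\theta)$ is LAN at $\theta$, with rate $\sqrt{T_n}$ and nonnegative definite information matrix $I$, if there are statistics $\Xi_n$ such that, under $\mathbb P_\theta^n$ and for every $h$,

$$\log\frac{d\mathbb P^n_{\theta+h/\sqrt{T_n}}}{d\mathbb P^n_\theta}=h^\top\Xi_n-\frac12h^\top Ih+o_{\mathbb P}(1),\qquad \Xi_n\Rightarrow\mathcal N(0,I).$$

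Its best known consequence is the following bound.

**Theorem 1 (Hájek–Le Cam; see [14]).** *Assume LAN at $\theta$ with $I$ nonsingular. For all estimators $\hat\theta_n$, all bounded, continuous, symmetric, quasi-convex losses $\ell\ge0$ and all $\delta>0$,*

$$\liminf_n\sup_{|\theta'-\theta|<\delta}\mathbb E_{\theta'}\,\ell\big(\sqrt{T_n}(\hat\theta_n-\theta')\big)\ge\mathbb E\,\ell\big(\mathcal N(0,I^{-1})\big).$$

Cheridito [7] showed that the mixed fBm $W+\sigma B^H$ is equivalent to Brownian motion on bounded intervals when $H>3/4$. Chigansky and Kleptsyna [8] proved LAN for its continuous record. Cai and Shang [4] treated high-frequency samples through the criterion $\|\cdot\|_{\rm op}/\|\cdot\|_F\to0$. They raised the question of transfer from continuous to discrete observation, and they proposed applying their method to dynamic models. The mixed fractional Ornstein–Uhlenbeck process was then treated in [6], and the critical index in [5]. See also [3] for $H<3/4$, [1] for pure fBm and [10] for general stationary Gaussian arrays.

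All these LAN results concern Gaussian observations. Chong, Delerue and Mies [9] obtain optimal rates for mixed models with stochastic coefficients, but on a fixed horizon, where an independent component with $H>3/4$ cannot be estimated consistently. For ordinary ergodic diffusions, high-frequency LAN is due to Gobet [12], whose proof uses Markov transition densities. To our knowledge, no LAN theorem with unknown $H$ was available for (1) with nonconstant $c$.

There are two obstacles. First, the laws of $\sigma B^H$ for different $(\sigma,H)$ are mutually singular, so there is no complete-data likelihood to integrate. Second, the Euler scheme makes a small error in the log-density of each step, but the sum of these $n$ errors need not be small.

For the first obstacle, we show that $X$ is a randomization of a mixed fBm. This lets us replace each local alternative by a quadratic tilt of the noise. For the second, we use only that the *Hessian* of the total Euler error, as a function of the unobserved noise, is small in operator norm. The errors of different steps do not accumulate in this norm. Caffarelli's contraction theorem [2] then extends the criterion of [4] to the conditional law of the noise given the sample.

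Two of the ingredients have earlier sources. Deducing LAN for partial observations from a conditional limit theorem is in the spirit of Le Cam and Yang [15]. Merging a Brownian term with $B^H$ in order to use [7] in a mixed equation goes back to Mishura and Posashkov [16].

Section 2 states the results. Sections 3 to 5 prove the LAN property, and Section 6 gives examples. The appendices study the information matrix.

## 2. Main Results

Fix $\theta$ and write $b=b(\cdot,\vartheta)$. We assume the following.

**(A1)** The functions $c:\mathbb R^d\to\mathbb R^{d\times d}$ and $b(\cdot,\vartheta')$, for each $\vartheta'$, are smooth with bounded derivatives of all orders $\ge1$. The singular values of $c(x)$ lie in a fixed interval $[c_-,c_+]\subset(0,\infty)$.

**(A2)** One of the following holds.

- *Dissipative case:* $x^\top b(x)\le C-|x|^2/C$ for some $C>0$. We then put $\langle x\rangle=1+|x|$.
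- *Periodic case:* $c$ and all $b(\cdot,\vartheta')$ are $\mathbb Z^d$-periodic. We then put $\langle x\rangle=1$.

**(A3)** There is a Lipschitz function $\dot b:\mathbb R^d\to\mathbb R^{d\times k}$ such that

$$\sup_x\,\langle x\rangle^{-1}|b(x,\vartheta+u)-b(x,\vartheta)-\dot b(x)u|=o(|u|).$$

**Theorem 2.** *Let $H\in(3/4,1)$ and assume (A1)–(A3). There is a nonnegative definite matrix $I(\theta)$ such that, for every sampling scheme (2), the laws of $\mathbf X_n$ are LAN at $\theta$ with rate $\sqrt{T_n}$ and information $I(\theta)$.*

The matrix $I(\theta)$ is a limit of the ergodic averages in (14) below. Put $p=2H-1$. The spectral density of $\sigma\dot B^H$ is

$$f(\lambda)=\sigma^2\,\Gamma(2H+1)\sin(\pi H)\,|\lambda|^{-p}.$$

For $\kappa>0$, with $\nabla$ the gradient in $(\sigma,H)$, set

$$f_\kappa=\kappa+f,\qquad I_0(\kappa)=\frac d{4\pi}\int_{\mathbb R}\frac{\nabla f\,\nabla f^\top}{f_\kappa^2}\,d\lambda.$$

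**Theorem 3.** *Under the assumptions of Theorem 2:*

*(a) The continuous record $(X_t)_{t\le T_n}$ is LAN with the same rate and information. For each $h$, the discrete and continuous likelihood ratios at $\theta+h/\sqrt{T_n}$ differ by a term tending to zero in $L^1$.*

*(b) For $h=(h_\sigma,h_H,h_\vartheta)$, we have $h^\top I(\theta)h=0$ if and only if $h_\sigma=h_H=0$ and $x\mapsto c(x)^{-1}\dot b(x)h_\vartheta$ is constant.*

*(c) The $(\sigma,H)$-block of $I(\theta)$ lies between $I_0(c_-^{-2})$ and $I_0(c_+^{-2})$.*

Thus Theorem 1 applies whenever $c^{-1}\dot b\,u$ is nonconstant for every $u\ne0$. We do not construct estimators attaining the bound.

## 3. Preliminaries: The Equation and Its Local Alternatives

We write $T=T_n$, $\Delta=\Delta_n$ and $B=\sigma B^H$. Constants $C$ do not depend on $n$. In the periodic case, auxiliary functions of the state are taken periodic.

Let $\varphi(D)$ be the Fourier multiplier with symbol $\varphi$ on $L^2(\mathbb R;\mathbb R^d)$, and let $P$ be multiplication by $1_{[0,T]}$. Put

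$$[\varphi]=P\varphi(D)P.$$

We realize $\dot B=\sqrt f(D)\omega$, where $\omega$ is white noise on $\mathbb R$. A further independent white noise $\omega'$ will serve to write traces as expectations. Let $\mathcal F_t$ be generated by $\omega$, $\omega'$ and $(W_s)_{s\le t}$.

Since $2/5+7/10>1$, the usual Young fixed-point argument solves (1) pathwise. The solution is unique in $C^{2/5}$ and depends continuously on $(x_0,W,B)\in\mathbb R^d\times C^{2/5}\times C^{7/10}$. See [11] for Young integration and [13] for mixed equations.

### 3.1. Reduction to a mixed fBm

**Lemma 1.** *Let $0<\kappa<c_+^{-2}$ and $M=B+\sqrt\kappa\,W''$, where $W''$ is an independent Brownian motion.*

*(i) On $[0,T]$, the law of $X$ is the image of the law of $M$ under a Markov kernel that does not depend on $(\sigma,H)$. The same kernel works if the law of $B$ is replaced by an equivalent one. The law of $X$ is equivalent to that of $x_0+W$.*

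*(ii) For $q\ge1$ and $|t-s|\le1$, uniformly over parameters near $\theta$,*

$$\mathbb E\langle X_t\rangle^q\le C_q,\qquad \mathbb E|X_t-X_s|^q\le C_q|t-s|^{q/2}.$$

*Proof.* By [7], $M$ is equivalent in law to $\sqrt\kappa\,W''$. Take another independent Brownian motion $W'$ and solve the Itô equation

$$dX=b(X)\,dt+\big(1-\kappa\, cc^\top(X)\big)^{1/2}dW'+c(X)\,dM.$$

Its coefficients are Lipschitz, so $X$ is a fixed measurable function of $(M,W')$. If $M$ is replaced by $\sqrt\kappa\,W''$, the solution is a diffusion with drift $b$ and unit diffusion matrix. This gives the equivalence of laws.

Splitting the Riemann sums of $\int c(X)dM$ shows that $X$ solves (1) with

$$dW=\big(1-\kappa\, cc^\top(X)\big)^{1/2}dW'+\sqrt\kappa\,c(X)\,dW''.$$

By Lévy's theorem, $W$ is a Brownian motion in a filtration containing $B$ at time zero. It is therefore independent of $B$, and (i) follows.

For (ii), use the innovation representation $dM=\alpha_tdt+\sqrt\kappa\,d\overline W$ from [8, (5.1)–(5.3)]. Each coordinate of $\alpha_t$ has the form $\int_0^t\gamma\,dM$, where $\gamma\in L^2[0,t]$ solves $\kappa\gamma+K*\gamma=K(t-\cdot)$ on $[0,t]$ and $\hat K=f$. Its variance $V$ satisfies

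$$V=\frac1{2\pi}\int|\hat\gamma|^2f_\kappa=\int_0^t\gamma(s)K(t-s)\,ds\le V^{1/2}\Big(\frac1{2\pi}\int\frac{f^2}{f_\kappa}\Big)^{1/2}.$$

The last integral is finite because $1/2<p<1$. Hence $X$ is an Itô process with unit diffusion matrix and drift $b(X_t)+c(X_t)\alpha_t$, where $\alpha_t$ is Gaussian with bounded variance.

In the dissipative case, Itô's formula gives $\frac d{dt}\mathbb E|X_t|^{2q}\le C-C^{-1}\mathbb E|X_t|^{2q}$. The increment bound follows in both cases. By (A3), the constants are locally uniform. ∎

### 3.2. One sampling interval

Put $\varepsilon=\sqrt\Delta$. For $0\le s\le1$ and $0\le i<n$, write

$$W_{t_i+s\Delta}-W_{t_i}=\varepsilon\big(sw_i+\beta_i(s)\big),\qquad B_{t_i+s\Delta}-B_{t_i}=\varepsilon\,\xi_i(s).$$

The $w_i$ are standard normal vectors and the $\beta_i$ are Brownian bridges. They are independent of each other and of $\omega$.

The pair $e_i=(\beta_i,\xi_i)$ belongs to the separable Banach space $\mathcal E$ of pairs with $\beta(0)=\beta(1)=\xi(0)=0$ and norm

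$$\|e\|^{20}=\iint_{[0,1]^2}\Big(\frac{|\beta(s)-\beta(u)|^{20}}{|s-u|^{10}}+\frac{|\xi(s)-\xi(u)|^{20}}{|s-u|^{16}}\Big)ds\,du.$$

Since $H>3/4$, each moment of $\|e_i\|$ is bounded uniformly in $i$ and $n$. The Besov–Hölder embedding gives $\mathcal E\subset C^{2/5}\times C^{7/10}$. We use this norm because $\|e\|^{20}$ is a continuous polynomial, which provides smooth cutoffs.

With $x=X_{t_i}$ and the index $i$ omitted, the rescaled path $Y(s)=(X_{t_i+s\Delta}-x)/\varepsilon$ solves

$$Y(s)=sw+\beta(s)+\varepsilon\int_0^sb(x+\varepsilon Y)\,du+\int_0^sc(x+\varepsilon Y)\,d\xi.\tag{3}$$

**Lemma 2.** *Let $L=\Delta^{-1/12}$, with $\Delta$ small. There is a map $\Phi(x,w,e)$ that equals $Y(1)$ when $\langle x\rangle,|w|,\|e\|\le L$ and has the following properties.*

*The map $w\mapsto z=\Phi(x,w,e)$ is a diffeomorphism of $\mathbb R^d$, with inverse*

$$w=z-c(x)\xi(1)+\rho(x,z,e).\tag{4}$$

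*If $w$ is standard normal, then $z$ has density*

$$(2\pi)^{-d/2}\exp\Big(-\tfrac12|z-c(x)\xi(1)|^2-r(x,z,e)\Big).\tag{5}$$

*The functions $\rho,r$ and their first two Fréchet derivatives in $e$ are bounded everywhere by $C\Delta^{1/4}$.*

*Proof.* Let $\langle x\rangle\le L$ and put $(Y,w,e)=L(\bar Y,\bar w,\bar e)$. Then (3) becomes

$$\bar Y(s)=s\bar w+\bar\beta(s)+c(x)\bar\xi(s)+\frac\varepsilon L\int_0^sb(x+\varepsilon L\bar Y)\,du+\int_0^s\{c(x+\varepsilon L\bar Y)-c(x)\}\,d\bar\xi.$$

Composition with a smooth function is a smooth map on $C^{2/5}$. The Young integral is bounded and bilinear from $C^{2/5}\times C^{7/10}$ to $C^{2/5}$. Hence, on any fixed ball, the last two terms define a smooth map of $(\bar Y,\bar\xi)$ whose derivatives of orders $0$ to $3$ are $O(\varepsilon L)$, uniformly in $x$.

The contraction principle and the implicit function theorem give, for $|w|,\|e\|\le3L$,

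$$Y(1)=w+c(x)\xi(1)+R(x,w,e),$$

where $R$ and its derivatives in $(w,e)$ up to order three are $O(\varepsilon L^2)$.

Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define $\Phi$ by replacing $R$ with

$$R\;\chi(|w/L|^2)\,\chi(\|e/L\|^{20})\,1_{\{\langle x\rangle\le L\}}.$$

The bounds now hold everywhere. Thus $\Phi(x,\cdot,e)$ is a diffeomorphism, and $\rho$ and its derivatives in $(z,e)$ up to order three are $O(\varepsilon L^2)$. Also $\rho=0$ when $|z-c(x)\xi(1)|\ge2L$. A change of variables gives (5) with

$$r=(z-c(x)\xi(1))^\top\rho+\tfrac12|\rho|^2-\log\det(1+\partial_z\rho).$$

This function and its first two derivatives in $e$ are $O(\varepsilon L^3)=O(\Delta^{1/4})$. ∎

Define a modified sample $\widetilde{\mathbf X}_n$ by $\widetilde X_0=x_0$ and $\widetilde X_{i+1}=\widetilde X_i+\varepsilon\Phi(\widetilde X_i,w_i,e_i)$. Since $L\ge n^{\alpha/12}$, the moment bounds with $q$ large give

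$$\mathbb P(\widetilde{\mathbf X}_n\ne\mathbf X_n)\le C_q\,nL^{-q}\to0.\tag{6}$$

### 3.3. Ergodic averages

Let $\Omega_t$ be the shift of $(\omega,\omega')$ by $t$. A *local field* is a process

$$u_t=F\big((X_{t+s})_{|s|\le\ell},\Omega_t\big),$$

with $F$ bounded and measurable, $\ell<\infty$, and $X_t=x_0$ for $t<0$. In the periodic case, $X$ is read modulo $\mathbb Z^d$ in this subsection.

Fix $H'\in(3/4,H)$. Call a time $t$ *$K$-good* if both $\langle X_t\rangle$ and the $H'$-Hölder seminorm of $B$ on $[t,t+1]$ are at most $K$. This has probability at least $1-C/K$.

**Lemma 3.** *(i) For every $K$ and every nonempty open set $O$, there is a nonzero measure $\pi$ on $O$ such that $\mathbb P(X_{t+1}\in\cdot\mid\mathcal F_t)\ge\pi$ whenever $t$ is $K$-good.*

*(ii) For every local field, $T^{-1}\int_0^Tu_t\,dt$ converges in $L^1$ to a constant.*

*Proof.* (i) Choose a small fixed step $\Delta_0$ and an open ball $O'\subset O$ of radius $\sqrt{\Delta_0}$. For given $X_t$ and $B$, any smooth path starting at $X_t$ solves (1) for some $W\in C^{7/10}$. Such a $W$ lies in the support of Wiener measure in $C^{2/5}$. Hence the conditional probability of $X_{t+1-\Delta_0}\in O'$ is positive. It is lower semicontinuous in $(X_t,B)\in\mathbb R^d\times C^{7/10}$, so by compactness it is bounded below at good times.

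Now apply Lemma 2 to the last interval, of length $\Delta_0$. If $\Delta_0$ is small, the event $\|e\|\le1$ has conditional probability bounded below. On this event, (5) is bounded below for $|z|\le2$, and the corresponding $w$ satisfy $|w|\le L$. So a multiple of Lebesgue measure on $O'$ serves as $\pi$.

(ii) For $t\ge R>\ell$ we have $\mathbb E[u_t\mid\mathcal F_{t-R}]=G_R(X_{t-R},\Omega_t)$, with $G_R$ bounded and independent of $t$. The average of $u_t-G_R(X_{t-R},\Omega_t)$ tends to zero in $L^2$, because terms more than $R+\ell$ apart are orthogonal. The average of $G_R(x_0,\Omega_t)$ converges to a constant by the ergodic theorem. It therefore suffices to prove

$$\lim_{R\to\infty}\sup_{t\ge R}\mathbb E\,|G_R(X_{t-R},\Omega_t)-G_R(x_0,\Omega_t)|=0.$$

Start a second solution from $x_0$ at time $t-R$, with the same $B$. Given $(\omega,\omega')$, both solutions are Markov. By (i), we can couple them so that they merge with probability at least $|\pi|$ in each unit step that starts at a time good for both.

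By Markov's inequality, at least half of the first $\lfloor R-\ell\rfloor$ steps are of this kind, except with probability $C/K$. So the probability of not having merged by time $t-\ell$ is at most

$$C/K+(1-|\pi|)^{\lfloor R-\ell\rfloor/2}.$$

Let $R\to\infty$ and then $K\to\infty$. ∎

### 3.4. A substitute for the local alternative

Let $\mathcal D$ be the space of real even functions in $C_c^\infty(\mathbb R\setminus\{0\})$. For $\varphi\in\mathcal D$, the kernel of $\varphi(D)$ decays rapidly, so

$$\|P\varphi(D)-\varphi(D)P\|_F=O(1),\qquad\|P\varphi(D)\|_F^2=\frac{dT}{2\pi}\int\varphi^2.\tag{7}$$

Take $\psi,\phi\in\mathcal D$ with $\phi\psi=\psi$, and $g\in C_b^\infty(\mathbb R^d;\mathbb R^d)$. For large $T$, define

$$\Psi=\phi(D)[\psi]\phi(D),\qquad Q=\frac{\langle\omega,\Psi\omega\rangle-\operatorname{tr}\Psi}{2\sqrt T},$$

$$\mathcal L=\frac{e^Q}{\mathbb Ee^Q}\exp\Big(\frac1{\sqrt T}\int_0^Tg(X)^\top dW-\frac1{2T}\int_0^T|g(X)|^2dt\Big).$$

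The operator $\Psi$ is trace class, with $\|\Psi\|_{\rm op}=O(1)$ and $T^{-1}\|\Psi\|_F^2\to\frac d{2\pi}\int\psi^2$.

**Lemma 4.** *Let $\dot f_h=(h_\sigma,h_H)\nabla f$. Let $d_T$ be the total variation distance between the laws of $(X_t)_{t\le T}$ under the parameter $\theta+h/\sqrt T$ and under $\mathcal L\cdot\mathbb P_\theta$. Then*

$$\limsup_{T\to\infty}d_T\le C\Big\|\frac{\dot f_h-f\psi}{1+f}\Big\|_{L^2(\mathbb R)}+C\sup_x\frac{|\dot b(x)h_\vartheta-g(x)|}{\langle x\rangle^2},\tag{8}$$

*where $C$ does not depend on $\psi,\phi,g$.*

*Proof.* Start from the parameter $\theta+h/\sqrt T$ and replace its drift by $b+g/\sqrt T$. By Girsanov's theorem given $B$, Pinsker's inequality, (A3) and Lemma 1(ii), the asymptotic cost is at most the second term in (8).

Under $\mathcal L\cdot\mathbb P_\theta$, the drift is also $b+g/\sqrt T$, and $\omega$ is Gaussian with covariance $(1-\Psi/\sqrt T)^{-1}$. By Lemma 1(i), it remains to compare the two Gaussian laws of $M$.

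Let $\tilde f$ be the spectral density at $\theta+h/\sqrt T$. The first covariance operator of $\dot M$ is $[\tilde f_\kappa]$. The second is

$$\kappa+P\sqrt f(D)\big(1-\Psi/\sqrt T\big)^{-1}\sqrt f(D)P=\big[f_\kappa+f\psi/\sqrt T\big]+\mathcal R,\qquad\|\mathcal R\|_F=O(T^{-1/2}).$$

To see this, expand the inverse to first order and use (7) with $\phi\sqrt f\in\mathcal D$. The remainder is controlled because $\sqrt f(D)\Psi$ has operator norm $O(1)$ and Frobenius norm $O(\sqrt T)$.

Centered Gaussian laws with covariances $V$ and $V'$ are at total variation distance at most $C\|V^{-1/2}(V'-V)V^{-1/2}\|_F$. Since $[\tilde f_\kappa]\ge\kappa$, the term $\mathcal R$ is negligible. For $\varphi=\tilde f-f-f\psi/\sqrt T$ and $\lambda_*=|\lambda|\vee T^{-1}$, we claim

$$\big\|[\tilde f_\kappa]^{-1/2}[\varphi][\tilde f_\kappa]^{-1/2}\big\|_F^2\le CT\int\frac{\varphi(\lambda)^2}{\tilde f_\kappa(\lambda)\tilde f_\kappa(\lambda_*)}\,d\lambda.\tag{9}$$

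It suffices to take $d=1$. Let $(u_j)$ be an orthonormal basis of $L^2[0,T]$ for the form $\langle u,[\tilde f_\kappa]u\rangle$. By Bessel's inequality, the left side of (9) is at most

$$\frac1{2\pi}\int\sum_j|\hat u_j|^2\,\frac{\varphi^2}{\tilde f_\kappa}.$$

If $u$ is supported in $[0,T]$, multiplying it by a smooth cutoff at scale $T$ gives

$$|\hat u(\lambda)|\le CT\int|\hat u(\lambda')|\,(1+T|\lambda-\lambda'|)^{-2}\,d\lambda'.$$

Moreover $\tilde f_\kappa(\lambda_*)\le(1+T|\lambda-\lambda'|)\tilde f_\kappa(\lambda')$. By Cauchy–Schwarz, with the supremum over complex $u$,

$$\sum_j|\hat u_j(\lambda)|^2=\sup_u\frac{|\hat u(\lambda)|^2}{\langle u,[\tilde f_\kappa]u\rangle}\le\frac{CT}{\tilde f_\kappa(\lambda_*)}.$$

This proves (9).

Finally, $\sqrt T\varphi\to\dot f_h-f\psi$ pointwise. For any small $\eta>0$ and large $T$, the ratios $\sqrt T|\varphi|/f$ and $f/\tilde f$ are at most $C\max(|\lambda|^\eta,|\lambda|^{-\eta})$. Thus the region $|\lambda|<1/T$ contributes $O(T^{4\eta-1})$ to (9). Dominated convergence applies elsewhere, since $2p>1$. This yields the first term in (8). ∎

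## 4. CLT for the Projected Score

Keep $\psi,\phi,g$ fixed. Define the score of the substitute alternative and its projection on the modified sample by

$$\Lambda_n=Q+n^{-1/2}\sum_{i<n}g(\widetilde X_i)^\top w_i,\qquad S_n=\mathbb E[\Lambda_n\mid\widetilde{\mathbf X}_n].$$

Both are bounded in $L^2$. Put

$$J=\frac d{4\pi}\int\psi^2+\lim_{T\to\infty}\frac1T\int_0^T|g(X_t)|^2dt,$$

where the limit is the constant given by Lemma 3.

Diagonalizing $\Psi$ shows that $\mathbb Ee^{sQ}\to\exp\big(\frac{ds^2}{8\pi}\int\psi^2\big)$ for every complex $s$. The variable $Q$ is $\mathcal F_0$-measurable, and the martingale in $\mathcal L$ has a bounded bracket converging to a constant. The two are therefore asymptotically independent and normal. With Lemma 1(ii) and (6), we obtain

$$\Lambda_n\Rightarrow\mathcal N(0,J),\qquad\log\mathcal L=\Lambda_n-J/2+o_{\mathbb P}(1),\qquad\mathbb E\mathcal L^2=O(1).\tag{10}$$

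### 4.1. Quadratic forms under a perturbed Gaussian law

We use Caffarelli's theorem [2] in the following form. Let $e^{-V_1}$ and $e^{-V_2}$ be probability densities on $\mathbb R^N$ with $\nabla^2V_1\le a_1$ and $\nabla^2V_2\ge a_2>0$. Then the optimal transport map from the first to the second, which is the gradient of a convex function, is $\sqrt{a_1/a_2}$-Lipschitz.

**Lemma 5.** *Let $\nu$ be a Gaussian measure, with derivatives and norms taken in its Cameron–Martin space. Let $d\mu\propto e^{-r}d\nu$, where $r$ is bounded and $C^2$ with $\|\nabla^2r\|_{\rm op}\le\delta\le1/4$. Let $F\in L^2(\nu)$ be a polynomial of degree at most two with Hessian $A$, and let $G$ be $\delta$-Lipschitz. Put*

$$v=\mathbb E_\mu|\nabla F|^2-\tfrac12\|A\|_F^2.$$

*Then $v\ge0$, and for every real $s$,*

$$\Big|\mathbb E_\mu e^{is(F+G-\mathbb E_\mu(F+G))}-e^{-s^2v/2}\Big|\le C_s\big(1+\mathbb E_\mu|\nabla F|^2\big)\big(\delta+\|A\|_{\rm op}\big).$$

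*Proof.* Conditioning $r,F,G$ on finitely many standard Gaussian coordinates preserves the hypotheses. All the quantities in the conclusion converge as the number of coordinates grows, because $r$ is bounded. So we may assume that $\nu$ is the law of a standard normal vector $Z$.

Let $\tau$ be the optimal map from $\nu$ to $\mu$. Apply Caffarelli's theorem to $\tau$ and to its inverse. The eigenvalues of the symmetric matrix $\nabla\tau$ then lie in $[(1+\delta)^{-1/2},(1-\delta)^{-1/2}]$. Hence

$$\tau(z)=a+z+u(z),$$

where $a$ is constant, $u$ is $\delta$-Lipschitz and $\mathbb Eu(Z)=0$. The Gaussian Poincaré inequality gives $\mathbb E|Au(Z)|^2\le\delta^2\|A\|_F^2$. Since

$$\mathbb E_\mu|\nabla F|^2=|\nabla F(a)|^2+\mathbb E|AZ+Au(Z)|^2,$$

we get $v\ge0$ and $|v-v_0|\le3\delta\|A\|_F^2$, where $v_0=|\nabla F(a)|^2+\frac12\|A\|_F^2$.

The function $(F+G)(\tau(z))-F(a+z)$ has gradient

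$$(\nabla u)^\top\nabla F(\tau)+Au+\nabla(G\circ\tau).$$

By the Poincaré inequality again, its variance is at most $C\delta^2(1+\mathbb E_\mu|\nabla F|^2)$.

It remains to treat $F(a+Z)$. Let $\lambda_j$ be the eigenvalues of $A$, and let $\gamma_j$ be the coordinates of $\nabla F(a)$ in its eigenbasis. After centering, the logarithm of the characteristic function is

$$-\frac12\sum_j\Big(\log(1-is\lambda_j)+is\lambda_j+\frac{s^2\gamma_j^2}{1-is\lambda_j}\Big)=-\frac{s^2v_0}2+O\big(|s|^3\|A\|_{\rm op}v_0\big).$$

The exponential is $1$-Lipschitz on the left half-plane, and the claim follows. ∎

### 4.2. The conditional law of the noise

Condition on $\widetilde{\mathbf X}_n$, and put $z_i=(\widetilde X_{i+1}-\widetilde X_i)/\varepsilon$ and $c_i=c(\widetilde X_i)$. By (5) and Bayes' formula, the conditional law $\mu$ of $(\omega,\beta_0,\dots,\beta_{n-1})$ has density proportional to

$$\exp\Big(-\frac12\sum_i|z_i-c_i\xi_i(1)|^2-r_n\Big),\qquad r_n=\sum_ir(\widetilde X_i,z_i,e_i),$$

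with respect to its unconditional law. Let $\nu$ be the Gaussian measure obtained by omitting $r_n$. By (4), $\Lambda_n=F_n+G_n$, where

$$F_n=Q+n^{-1/2}\sum_ig(\widetilde X_i)^\top\big(z_i-c_i\xi_i(1)\big),\qquad G_n=n^{-1/2}\sum_ig(\widetilde X_i)^\top\rho(\widetilde X_i,z_i,e_i).$$

**Lemma 6.** *For large $n$ and every value of the sample, $(\nu,r_n,F_n,G_n)$ satisfies the hypotheses of Lemma 5 with $\delta=C\Delta^{1/4}$.*

*Proof.* A Cameron–Martin direction $\mathsf h=(\eta,\beta_0',\dots,\beta'_{n-1})$ shifts $e_i$ by $e_i'=(\beta_i',\xi_i')$, where

$$\dot\xi_i'(s)=\varepsilon\, u(t_i+s\Delta),\qquad u=\sqrt f(D)\eta.$$

Its norm is given by

$$|\mathsf h|_\nu^2=\|\eta\|^2+\sum_i\|\dot\beta_i'\|^2+\sum_i|c_i\xi_i'(1)|^2.$$

By Plancherel's theorem, $\iint_{\mathbb R^2}|u(t)-u(s)|^2|t-s|^{-1-p}\,dt\,ds=C\|\eta\|^2$. Restricting this integral to the sampling intervals and rescaling gives

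$$\sum_i\iint_{[0,1]^2}\frac{|\dot\xi_i'(t)-\dot\xi_i'(s)|^2}{|t-s|^{1+p}}\,dt\,ds\le C\Delta^p\|\eta\|^2.$$

The $i$-th seminorm and the mean $\xi_i'(1)$ together control the norm of $\dot\xi_i'$ in the Sobolev space $W^{p/2,2}[0,1]$. By Sobolev embedding, they control the $H$-Hölder norm of $\xi_i'$. Likewise, $\|\dot\beta_i'\|$ controls the $1/2$-Hölder norm of $\beta_i'$. Since $H>3/4$ and $c_->0$,

$$\sum_i\|e_i'\|^2\le C|\mathsf h|_\nu^2.$$

Lemma 2 now gives

$$|\partial_{\mathsf h}^2r_n|\le C\Delta^{1/4}\sum_i\|e_i'\|^2\le C\Delta^{1/4}|\mathsf h|_\nu^2,\qquad|\partial_{\mathsf h}G_n|\le\frac{C\Delta^{1/4}}{\sqrt n}\sum_i\|e_i'\|\le C\Delta^{1/4}|\mathsf h|_\nu.\qquad∎$$

### 4.3. Asymptotics of the conditional variance

Let $\Pi$ be the orthogonal projection onto step functions on the sampling grid, supported in $[0,T]$. Let $\bar c$ and $\bar g$ be the step functions with values $c_i$ and $g(\widetilde X_i)$. Put

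$$U=\Pi\sqrt f(D),\qquad N=\big((\bar c^\top\bar c)^{-1}+\Pi[f]\Pi\big)^{-1}\ \text{ on }L^2[0,T].$$

The covariance of $\omega$ under $\nu$ is

$$\Sigma=(1+U^*\bar c^\top\bar c\,U)^{-1}=1-U^*NU.$$

The $L^2$-gradient of $F_n$ in $\omega$ is $T^{-1/2}\zeta$, where $\zeta=\Psi\omega-U^*\bar c^\top\bar g$. Put $y=U\Psi\omega+\bar c^{-1}\bar g$, so that $U\zeta=y-N^{-1}\bar c^\top\bar g$. Expanding $\langle\zeta,\Sigma\zeta\rangle$ gives

$$T|\nabla F_n|_\nu^2=\|\Psi\omega\|^2+\|\bar g\|^2-\langle y,Ny\rangle.\tag{11}$$

The Hessian of $F_n$ is $A_n=T^{-1/2}\Sigma^{1/2}\Psi\Sigma^{1/2}$. Since $0\le\Sigma\le1$, we have $\|A_n\|_{\rm op}=O(T^{-1/2})$ and $\|A_n\|_F=O(1)$.

**Lemma 7.** *Both $|\nabla F_n|_\nu^2$ and $\|A_n\|_F^2$ converge in $L^1$ to constants that do not depend on the sampling scheme.*

*Proof.* Both sequences are bounded in $L^2$. By (6), we may therefore build $\bar c$ and $\bar g$ from the true sample.

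For a sequence $u=(u_n)$ of random elements of $L^2[0,T_n]$, put

$$\|u\|_*^2=\limsup_nT^{-1}\mathbb E\|u_n\|^2.$$

Call $u$ *regular* if it is a $\|\cdot\|_*$-limit of local fields. By Lemma 3(ii), $T^{-1}\langle u,u'\rangle$ converges in $L^1$ to a constant when $u$ and $u'$ are regular.

Call a uniformly bounded sequence of random operators *admissible* if it preserves regularity. It suffices to test this on local fields. Sums, products and uniform operator-norm limits of admissible sequences are admissible, as are perturbations by $o(1)$ in norm.

*Step 1.* By Lemma 1(ii), multiplication by $\bar c^{-1}$ or by its transpose is admissible, and $\bar g$ is regular. Convolution with a compactly supported finite measure is admissible, and hence so is $[\varphi]$ for $\varphi\in\mathcal D$. The fields $P\varphi(D)\omega$ and $[\varphi]\omega'$ are regular, by truncation and (7).

*Step 2.* We show that $[f_\kappa]^{-1}$ is admissible for every $\kappa>0$. Given $\eta>0$, there is a finite signed measure supported in some $[-\ell,\ell]$ whose Fourier transform $\varphi$ satisfies

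$$\varphi(0)=0,\qquad\sup\sqrt{f_\kappa}\,|\varphi-1/f_\kappa|\le\eta.$$

To obtain it, first approximate $1/f_\kappa$ in this weighted norm by a smooth even function that vanishes near zero and is constant near infinity. Then truncate its kernel and adjust the atom at zero so that $\varphi(0)=0$. The second error is a small multiple of $1\wedge|\lambda|$.

Let $u$ be supported in $[\ell,T-\ell]$. In the norm $(\frac1{2\pi}\int|\hat y|^2f_\kappa)^{1/2}$, the function $[f_\kappa]^{-1}u$ is the orthogonal projection of $(1/f_\kappa)(D)u$ onto $L^2[0,T]$. This subspace contains $\varphi(D)u$. Therefore

$$\big\|[f_\kappa]^{-1}u-[\varphi]u\big\|\le\kappa^{-1/2}\eta\,\|u\|.\tag{12}$$

Removing the two end intervals changes a local field by zero in $\|\cdot\|_*$, so the claim follows.

*Step 3.* The inequality $\|(P-\Pi)u\|\le\sup_{|s|\le\Delta}\|u(\cdot+s)-u\|$ and Plancherel's theorem give

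$$\|(P-\Pi)[f]\|_{\rm op}\le C\Delta^p,\qquad\|(P-\Pi)[\varphi]\|_{\rm op}\le C\Delta\quad(\varphi\in\mathcal D).$$

Hence, with $\bar\kappa=c_-^{-2}$ and an error in operator norm,

$$N+O(\Delta^p)=\big((\bar c^\top\bar c)^{-1}+[f]\big)^{-1}=\sum_{j\ge0}\Big([f_{\bar\kappa}]^{-1}\big(\bar\kappa-(\bar c^\top\bar c)^{-1}\big)\Big)^j[f_{\bar\kappa}]^{-1}.\tag{13}$$

The series converges geometrically, with ratio at most $1-c_-^2/c_+^2$. Thus $N$ is admissible, and so are $\Pi[\varphi]$ and $[\varphi]\Pi$.

*Step 4.* The field $u=[\psi]P\phi(D)\omega$ is regular, and

$$\|\Psi\omega\|^2=\langle u,[\phi^2]u\rangle,\qquad U\Psi\omega=\Pi[\phi\sqrt f]u.$$

So every term of (11), divided by $T$, converges. Next put

$$\Sigma'=P\phi(D)\Sigma\phi(D)P=[\phi^2]-[\phi\sqrt f]\Pi N\Pi[\phi\sqrt f].$$

Since $\omega'$ is independent of $X$,

$$T\|A_n\|_F^2=\operatorname{tr}\big(([\psi]\Sigma')^2\big)=\mathbb E\Big[\big\langle[\psi]\omega',\,\Sigma'[\psi]\Sigma'\omega'\big\rangle\,\Big|\,X\Big].$$

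Both fields in this inner product are regular, which proves the second convergence. None of the approximating local fields involves the grid, so the limits do not depend on it. ∎

### 4.4. The likelihood ratio of the substitute

Let $v$ be the limit of $|\nabla F_n|_\nu^2-\frac12\|A_n\|_F^2$, and put $\mathcal I(\psi,g)=J-v$. By (11),

$$\mathcal I(\psi,g)=\lim_n\frac1T\,\mathbb E\Big[\langle y,Ny\rangle-\tfrac12\operatorname{tr}(\Psi^2)+\tfrac12\operatorname{tr}\big((\Psi\Sigma)^2\big)\Big].\tag{14}$$

For fixed $\phi$, this is a quadratic form in $(\psi,g)$.

**Proposition 1.** *We have $S_n\Rightarrow\mathcal N(0,\mathcal I(\psi,g))$ and*

$$\mathbb E[\mathcal L\mid\mathbf X_n]=\exp\big(S_n-\tfrac12\mathcal I(\psi,g)\big)+o_{\mathbb P}(1).$$

*Proof.* Conditional expectation preserves $L^1$-convergence to a constant. Lemmas 5–7 therefore give

$$\mathbb E\big[e^{is(\Lambda_n-S_n)}\mid\widetilde{\mathbf X}_n\big]\to e^{-s^2v/2}\quad\text{in probability}.$$

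Hence $\mathbb Ee^{is\Lambda_n}=e^{-s^2v/2}\,\mathbb Ee^{isS_n}+o(1)$, and (10) gives the limit law of $S_n$.

The conditional law of $\Lambda_n-S_n$ converges to $\mathcal N(0,v)$ in probability, in the bounded Lipschitz metric. For fixed $K$, (10) then yields

$$\mathbb E[\mathcal L\wedge K\mid\widetilde{\mathbf X}_n]=\int\big(e^{S_n+x-J/2}\wedge K\big)\,\mathcal N(0,v)(dx)+o_{\mathbb P}(1).$$

The best predictor of $\mathcal L\wedge K$ from either sample can be evaluated at the other sample. This changes its quadratic risk by at most $K^2\,\mathbb P(\widetilde{\mathbf X}_n\ne\mathbf X_n)$. By Pythagoras' theorem and (6), the two conditional expectations differ by $o(1)$ in $L^2$.

Finally let $K\to\infty$, using $\mathbb E\mathcal L^2=O(1)$ and the tightness of $S_n$. ∎

## 5. LAN Property: Proof of Theorem 2

### 5.1. The discrete sample

Let $Z_n(h)$ be the likelihood ratio of $\mathbf X_n$ at $\theta+h/\sqrt T$ against $\theta$. It is positive by Lemma 1.

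The even function $\dot f_h/(1+f)$ lies in $L^2(\mathbb R)$, and $\dot b$ is Lipschitz. So for each coordinate vector $h$ we can choose $(\psi^m,g^m)$, $m\ge1$, such that the right side of (8) tends to zero as $m\to\infty$. We take $g^m=0$ for the coordinates $\sigma,H$, and $\psi^m=0$ for the drift coordinates. For each $m$, choose a common $\phi$ and extend $(\psi^m,g^m)$ linearly to all $h$.

Let $Z_n^m(h)$ be the corresponding $\mathbb E[\mathcal L\mid\mathbf X_n]$. Lemma 4 gives

$$\lim_m\limsup_n\mathbb E|Z_n(h)-Z_n^m(h)|=0.\tag{15}$$

The variable $S_n$ is linear in $h$. By Proposition 1 and the Cramér–Wold device, there are vectors $\Xi_n^m$ and matrices $I^m$ such that

$$Z_n^m(h)=\exp\big(h^\top\Xi_n^m-\tfrac12h^\top I^mh\big)+o_{\mathbb P}(1),\qquad\Xi_n^m\Rightarrow\mathcal N(0,I^m).\tag{16}$$

By (15), the lognormal limit laws in (16) form a Cauchy sequence in the Wasserstein distance $W_1$. Each has mean one, so $h^\top I^mh$ has a finite limit. Hence $I^m$ converges to a matrix $I(\theta)$, which by Lemma 7 does not depend on the sampling scheme.

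With $\mathbf e_j$ the coordinate vectors, define the statistics

$$\Xi_{n,j}=\log Z_n(\mathbf e_j)+\tfrac12I_{jj}(\theta).\tag{17}$$

By (15) and (16), $\Xi_n-\Xi_n^m\to0$ in probability as $n\to\infty$ and then $m\to\infty$. Thus $\Xi_n\Rightarrow\mathcal N(0,I(\theta))$. Applying (15) and (16) to a general $h$ gives

$$\log Z_n(h)=h^\top\Xi_n-\tfrac12h^\top I(\theta)h+o_{\mathbb P}(1).\qquad∎$$

### 5.2. The continuous record: proof of Theorem 3(a)

Let $Z^c_T(h)$ be the likelihood ratio of the continuous record. Fix $h$ and a sequence $T\to\infty$. By martingale convergence, we can choose dyadic grids with $n\ge T^2$ points on which the discrete likelihood ratios at $h,\mathbf e_1,\dots,\mathbf e_{k+2}$ are within $o(1)$ in $L^1$ of the continuous ones. The proof of Theorem 2 applies along these grids, with $\alpha=1/2$. So the continuous record is LAN with information $I(\theta)$ and central sequence defined as in (17).

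Now take any scheme (2). Since $Z_n(h)=\mathbb E[Z_T^c(h)\mid\mathbf X_n]$,

$$\mathbb E\,\frac{\big(\sqrt{Z_T^c}-\sqrt{Z_n}\big)^2}{2\sqrt{Z_n}}=\mathbb E\sqrt{Z_n}-\mathbb E\sqrt{Z_T^c}.$$

Both expectations on the right tend to $e^{-h^\top I(\theta)h/8}$. Therefore $Z_T^c-Z_n\to0$ in probability. Both sequences are uniformly integrable, because their limit laws have mean one. So the convergence holds in $L^1$. ∎

## 6. Examples

**Mixed fBm.** The case $d=1$, $b=0$, $c=1$ is periodic, and Theorem 3(c) gives $I(\theta)=I_0(1)$. This is the matrix of [8]. A triangular change of coordinates turns it into the diagonal matrix of [4], provided the constant $c_H$ there is read as $\Gamma(2H+1)\sin(\pi H)$.

**Mixed fractional Ornstein–Uhlenbeck process.** For $b=-\vartheta x$, $\vartheta>0$ and $c=1$, we obtain nondegenerate joint LAN for the model of [6], started at a fixed point. If an unknown constant is added to the drift, it spans the null space of $I(\theta)$.

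**A non-Gaussian model.** Consider

$$dX=-\vartheta X\,dt+dW+\sigma(2+\sin X)\,dB^H,\qquad\vartheta>0.$$

Here $c^{-1}\dot b=-x/(2+\sin x)$ is not constant. The model is therefore LAN in $(\sigma,H,\vartheta)$ with nonsingular information, for every $\Delta_n=n^{-\alpha}$ with $0<\alpha<1$.

## Appendix A. Explicit bounds: proof of Theorem 3(c)

First take $b=0$ and $c=\kappa^{-1/2}\mathrm{Id}$, so that $X-x_0=\kappa^{-1/2}M$. By (12) and (13), the operators in Lemma 7 act as Fourier multipliers on the stationary Gaussian fields involved, up to errors of zero $\|\cdot\|_*$-seminorm. The symbol of $\Sigma$ is $\kappa/f_\kappa$. Thus

$$\mathcal I(\psi,0)=\frac d{4\pi}\int\psi^2\Big(1-\frac{2\kappa}{f_\kappa}+\frac{\kappa^2}{f_\kappa^2}\Big)=\frac d{4\pi}\int\frac{(f\psi)^2}{f_\kappa^2}.$$

Letting $m\to\infty$ shows that $M$ has information $I_0(\kappa)$.

Under LAN, the Hellinger affinity tends to $e^{-h^\top Ih/8}$, and randomization can only increase the affinity. Lemma 1(i), with $\kappa\uparrow c_+^{-2}$, therefore gives the upper bound.

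For the lower bound, let $\bar\kappa=c_-^{-2}$ and take an independent Brownian motion $W'$. From the continuous record, form

$$\overline M_t=\int_0^tc(X)^{-1}\big(dX-b(X)\,ds\big)+\int_0^t\big(\bar\kappa-(c^\top c)^{-1}(X)\big)^{1/2}dW'.\tag{18}$$

By the equivalence in Lemma 1, the first integral is the same function of the path under every parameter. When the drift is $b$, Riemann sums and Lévy's theorem show that $\overline M=B+\sqrt{\bar\kappa}\,\overline W$, with $\overline W$ a Brownian motion independent of $B$. So a randomization of $X$ has information $I_0(\bar\kappa)$. ∎

## Appendix B. The null space: proof of Theorem 3(b)

### B.1. Directions involving $\sigma$ or $H$

Suppose that $h^\top I(\theta)h=0$ and $(h_\sigma,h_H)\ne0$. By Theorem 3(a), for every $s>0$ the laws of the continuous record at $\theta$ and at $\theta'=\theta+sh/\sqrt T$ have total variation distance tending to zero. We construct a test that contradicts this.

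Under $\theta'$, the process (18) is a mixed fBm plus the drift

$$\frac s{\sqrt T}\int_0^t\big(u_r+o(1)\langle X_r\rangle\big)dr,\qquad u_r=c(X_r)^{-1}\dot b(X_r)h_\vartheta.$$

For $0<\ell<1$, let $\eta_t$ be the first coordinate of $\overline M_{t+2\ell}-2\overline M_{t+\ell}+\overline M_t$. Put

$$m_\ell(\theta)=2\bar\kappa\ell+\sigma^2(4-4^H)\ell^{2H},\qquad V_T=\frac1{\sqrt T}\int_0^{T-2\ell}\big(\eta_t^2-m_\ell(\theta)\big)dt.$$

The Gaussian part of $\eta$ has variance $m_\ell(\theta')$ and a square integrable covariance function. Its contribution to $V_T$ has mean tending to $s\,h^\top\nabla_\theta m_\ell$, and limiting variance at most $C_\ell^2$, independently of $s$.

By Lemma 1(ii), $\|u_{r+\ell}-u_r\|_{L^2}\le C\sqrt\ell$. So the drift part of $\eta_t$ has $L^2$-norm at most $sT^{-1/2}(C\ell^{3/2}+o(1))$. By Cauchy–Schwarz,

$$\limsup_T\mathbb E_{\theta'}\big|V_T-s\,h^\top\nabla_\theta m_\ell\big|\le C_\ell+Cs\ell^2,\qquad\limsup_T\mathbb E_\theta|V_T|\le C_\ell.$$

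For small $\ell$ we have $|h^\top\nabla_\theta m_\ell|\ge\ell^{2H}/C$, which dominates $\ell^2$. Choose $\ell$ small and then $s$ large. The test $V_T/(s\,h^\top\nabla_\theta m_\ell)>1/2$ then has both error probabilities below $1/4$ for large $T$. This is the desired contradiction.

### B.2. Drift directions

Let $h_\sigma=h_H=0$, and keep $u$ as above. Passing to the limit $m\to\infty$ in (14) gives

$$h^\top I(\theta)h=\lim_nT^{-1}\mathbb E\langle u,Nu\rangle.$$

By (13), up to $o(1)$ in operator norm, $[f_{\bar\kappa}]^{-1}\le N\le[f_{\underline\kappa}]^{-1}$, where $\underline\kappa=c_+^{-2}$.

If $c^{-1}\dot b\,h_\vartheta$ is constant, then (12) and $\varphi(0)=0$ show that the limit is zero.

Suppose it is not constant. The symbol $f_{\bar\kappa}(\lambda)|e^{i\lambda}-1|^2$ is bounded. Hence, for $y$ supported in $[0,T-1]$, Cauchy–Schwarz gives

$$\langle u,\,y(\cdot-1)-y\rangle^2\le C\,\langle u,[f_{\bar\kappa}]^{-1}u\rangle\,\|y\|^2.$$

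Taking the supremum over $y$,

$$\int_0^{T-1}|u_{t+1}-u_t|^2dt\le C\,\langle u,[f_{\bar\kappa}]^{-1}u\rangle.$$

Choose two nonempty open sets whose images under $c^{-1}\dot b\,h_\vartheta$ are a positive distance apart. By Lemma 3(i), after a good time $t$, the point $X_{t+1}$ falls in each of them with conditional probability bounded below. Thus $\inf_t\mathbb E|u_{t+1}-u_t|^2>0$, and $h^\top I(\theta)h>0$. ∎
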